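# Exponential Family Matrix Completion with Interacting Entries: A Sharp Computational Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a structured $n\times n$ parameter matrix from a random subset of the entries of one data matrix. Existing guarantees for exponential family matrix completion take the entries to be independent. We let them interact along a known graph of degree $d$, with couplings of size at most $\beta$. For low-rank matrices, nearly linearly many observations suffice statistically at every $\beta$. For binary data we determine the exact exponent of the number that polynomial-time estimators need. It is $1$ when $(d-1)\tanh\beta<1$. When $(d-1)\tanh\beta>1$ it jumps to $2-1/k$, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. Here $k=\lceil d/2\rceil+1$, reduced by one if $d\equiv1\pmod 4$. The larger exponent is attained by a new convex $M$-estimator, which applies to every bounded exponential family and every decomposable regularizer.

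## 1 Introduction

Matrix completion recovers a structured matrix from a small fraction of its entries (Candès and Recht, 2009). Gunasekar, Ravikumar and Ghosh (2014) extended it to exponential family data and general decomposable regularizers; see also Davenport et al. (2014) and Lafond (2015). In these works a convex program recovers a matrix of rank $r$ from about $rn$ entries, up to logarithms, so tractability costs almost nothing. They all assume that the entries are independent given the parameter matrix. That assumption fails when users influence their friends, or when measurements are coupled in space or time. The *first question* is whether about $rn$ entries still determine the parameter matrix under strong interactions.

With interactions, the likelihood involves a partition function that can be hard to approximate. For complete data this obstacle can be avoided by conditioning each entry on its neighbors (Besag, 1974). In matrix completion, however, the neighbors of an observed entry are almost always missing. The *second question* is when a tractable estimator can nevertheless match the statistical limit.

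Where it cannot, one could use only those entries whose whole neighborhood happens to be observed. Seeing one such entry per row takes $n^{2-1/(d+1)}$ observations. The *third question* is how many observations tractable estimation really requires.

We answer the first question positively for all bounded exponential families. For binary data we answer the other two, except at one critical value of $\beta$. The exponents of $n$ are as follows.

| | $(d-1)\tanh\beta<1$ | $(d-1)\tanh\beta>1$ |
|---|---|---|
| all estimators | $1$ | $1$ |
| polynomial-time estimators | $1$ | $2-1/k$ |

For example, for $d=3,4,5$ the cost jumps from $n$ to $n^{5/3}$ as soon as the threshold is crossed. It does not rise further as $\beta$ grows.

The upper bound comes from splitting each neighborhood into two halves that need not be observed together. The lower bound holds against all polynomial-time estimators and uses only a worst-case complexity assumption. Its main step constructs, at every $\beta$ above the threshold, a system whose parameter records whether a formula is satisfiable, while any $k-1$ of its entries can be simulated without knowing the answer.

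### 1.1 Notations and Preliminaries

A *site* is an index $v\in[n]^2$, and $E_v$ is the corresponding standard basis matrix. We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ for the Frobenius, spectral and entrywise maximum norms. For a set $A$ of sites, $X^A=\prod_{v\in A}X_v$, and $\mathbb EX^A$ is a *moment of order* $|A|$. The $\epsilon_v$ are independent uniform signs. Constants $c,C$, and those in $O(\cdot)$ and $\mathrm{poly}(\cdot)$, depend only on the fixed model parameters $d,\beta,\alpha,h$ introduced below.

**Definition 1** (Decomposability; Negahban et al., 2012). Let $\mathcal M\subseteq\overline{\mathcal M}$ be subspaces. A norm $\mathcal R$ is decomposable if $\mathcal R(A+B)=\mathcal R(A)+\mathcal R(B)$ for $A\in\mathcal M$ and $B\in\overline{\mathcal M}^\perp$. Its dual norm is $\mathcal R^*$, and $\Psi=\sup_{A\in\overline{\mathcal M}\setminus\{0\}}\mathcal R(A)/\|A\|_F$.

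**Definition 2** (Sampled width). For independent standard Gaussian $g_v$ and Bernoulli$(q)$ variables $\zeta_v$, put
$$\kappa(q)=q^{-1}\,\mathbb E\,\mathcal R^*\Big(\sum_vg_v\zeta_vE_v\Big).$$

For the nuclear norm and rank $r$ we have $\Psi\le\sqrt{2r}$. Bandeira and van Handel (2016) bound $\mathbb E\|(b_{ij}g_{ij})\|_2$ by a constant times the sum of the largest Euclidean norm of a row or column of $b$ and $\|b\|_{\max}\sqrt{\log n}$. Conditioning on $\zeta$ therefore gives
$$\kappa(q)\le C\sqrt{n/q}\qquad\text{when }nq\ge\log n.\tag{1}$$

## 2 Exponential Family Matrix Completion with Interactions

Let $h$ be a probability measure on $[-1,1]$ that is not a point mass, and let $G_0(s)=\log\int e^{xs}h(dx)$. The data are a single draw $X\sim P_{\Theta^*}$, where
$$P_\Theta(dx)=\exp\Big(\langle\Theta,x\rangle+\sum_{\{u,v\}}J_{uv}x_ux_v-G(\Theta)\Big)\prod_vh(dx_v).\tag{2}$$
The sum is over pairs of distinct sites. The *couplings* $J$ are known, and $\Theta_v$ is called the *field* at $v$. The neighborhood of $v$ is $\partial v=\{u:J_{uv}\ne0\}$. Setting $J=0$ gives the model with independent entries.

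**Uniformly sampled observations.** Each site belongs to $\Omega$ with probability $p$, independently of the other sites and of $X$. An estimator receives $J$, $p$, $\Omega$ and $(X_v)_{v\in\Omega}$. For a set $U$ of sites, put $\xi_U=p^{-|U|}\mathbf 1\{U\subseteq\Omega\}$, so that $\mathbb E\xi_U=1$.

### 2.1 Applications

**Binary data** correspond to the uniform measure $h$ on $\{\pm1\}$. Then (2) is an Ising model. It can describe likes and dislikes shaped by both latent preferences and peer influence.

**Ratings and bounded counts** correspond to a finitely supported $h$, such as a rescaled binomial law.

**Bounded continuous measurements** correspond to a density $h$, with $J$ joining nearby sensors or consecutive times.

### 2.2 Log-likelihood

The function $G$ is convex, with gradient $\mathbb E_\Theta X$ and Hessian $\mathrm{Cov}_\Theta(X)$. Given all other entries, $X_v$ follows the scalar exponential family with natural parameter $\Theta_v+\sum_{u\in\partial v}J_{uv}X_u$. Thus (2) is an exponential family graphical model in the sense of Besag (1974) and Yang et al. (2012).

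### 2.3 Discussion and directions for future work

Estimation from one *fully observed* Ising sample has been studied by Chatterjee (2007), Daskalakis et al. (2019) and Kandiros et al. (2021). For many independent samples, Goel et al. (2019) adapted the interaction screening loss of Vuffray et al. (2016) to missing entries. Jayakumar et al. (2026) learn Ising models from moments whose order is proportional to the total interaction strength at a site. Our split loss is related to interaction screening. Our likelihood loss follows Koltchinskii et al. (2011) and Lafond (2015) in replacing the sufficient statistic by an unbiased estimate.

The equation $(d-1)\tanh\beta=1$ defines the tree uniqueness threshold, where approximate counting becomes hard (Weitz, 2006; Sly, 2010; Sly and Sun, 2014; Galanis et al., 2016). The closest lower bounds for estimation are those of Bresler et al. (2014) and Montanari (2015). They show that recovering parameters from the means of the sufficient statistics is hard. Sampled entries also carry information about higher moments, and we must control every order below $k$. Computational limits under non-random missingness (Verchand et al., 2026) concern a different source of difficulty.

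Our reduction uses Sly's gadgets, Barrington's theorem (1989), and the randomizing tableaux of Kilian (1988) and Dwork et al. (1992). Broadbent and Grilo (2020) used locally simulatable states to prove hardness of a marginal consistency problem. The final minimax step resembles an argument of Drucker (2015).

Our lower bound concerns error $n^{-\delta}$ for arbitrarily small $\delta>0$. Constant error remains open, as do the critical value of $\beta$, upper bounds for unknown $J$, and exact exponents for non-binary families.

## 3 Main Result and Consequences

Fix $d\ge3$ and $\alpha,\beta>0$.

**Assumption 1.** $|\partial v|\le d$ and $|J_{uv}|\le\beta$ for all $u,v$.

**Assumption 2.** $\|\Theta^*\|_{\max}\le\alpha$.

These assumptions hold throughout. Put
$$k=\begin{cases}\lceil d/2\rceil&\text{for binary data with }d\equiv1\pmod4,\\ \lceil d/2\rceil+1&\text{otherwise.}\end{cases}$$

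### 3.1 $M$-estimators for Interacting Entries

Our estimators have the form
$$\widehat\Theta\in\operatorname*{argmin}_{\|\Theta\|_{\max}\le\alpha}\ \mathcal L(\Theta)+\lambda\mathcal R(\Theta).\tag{3}$$
The *likelihood loss* is $\mathcal L_{\rm lik}(\Theta)=G(\Theta)-\langle\Theta,\widetilde X\rangle$, where $\widetilde X_v=\xi_{\{v\}}X_v$.

The second loss avoids $G$. It is built from the reciprocal of the scalar likelihood,
$$\psi(x,s)=e^{G_0(s)-xs}=\int e^{(y-x)s}h(dy).$$
Primes denote derivatives in $s$. Split $\partial v$ into disjoint sets $I_v$ and $\bar I_v$ of sizes at most $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Define
$$S_v=\sum_{u\in I_v}J_{uv}X_u,\qquad\bar S_v=\sum_{u\in\bar I_v}J_{uv}X_u,\qquad U_v=\{v\}\cup I_v.$$
Then $|U_v|\le k$. We can also write
$$\psi'(X_v,\bar S_v)=\sum_{U\subseteq\{v\}\cup\bar I_v,\ |U|\le k}B_{v,U},$$
where $B_{v,U}$ is a bounded function of the entries in $U$. One term suffices when $k=\lceil d/2\rceil+1$. In the remaining case, the left side equals $-X_ve^{-2X_v\bar S_v}$, an odd function of at most $k+1$ signs. Since $k+1$ is even, its multilinear expansion has degree at most $k$.

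The *split loss* is
$$\mathcal L_{\rm split}(\Theta)=\sum_v\Big[\xi_{U_v}\,\psi(X_v,\Theta_v+S_v)+\Theta_v\sum_U\xi_UB_{v,U}\Big].$$
It is convex and uses only observed entries. No term needs more than $k$ of them at once.

### 3.2 Main Results

Call $\gamma$ *achievable* if there are a constant $C$ and an estimator such that
$$n^{-2}\|\widehat\Theta-\Theta^*\|_F^2\le\varepsilon\quad\text{with probability at least }2/3$$
for all $J$, all $\Theta^*$ of rank at most $r$, and all $\varepsilon\in(0,1)$, whenever $pn^2\ge Cn^\gamma(r/\varepsilon)^C$. The estimator may know $r$ and $\varepsilon$. Let $\gamma_{\rm stat}$ be the infimum of the achievable $\gamma$. Let $\gamma_{\rm poly}$ be the same infimum over randomized polynomial-time estimators.

**Theorem 1.** *For binary data, $\gamma_{\rm stat}=1$ for every $\beta$. Moreover:*

1. *If $(d-1)\tanh\beta<1$, then $\gamma_{\rm poly}=1$.*
2. *If $(d-1)\tanh\beta>1$, then $\gamma_{\rm poly}=2-1/k$, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

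This follows from three more detailed results.

**Theorem 2** (Convex estimators). *Let $\mathcal R$ be decomposable and $\Theta^*\in\mathcal M$. Consider either*

- *(a) the split loss, with any $h$ and $\beta$, and $q=p^k$; or*
- *(b) the likelihood loss, with binary data, $(d-1)\tanh\beta<1$, and $q=p$.*

*If $\lambda\ge C\kappa(q)$, then $\|\widehat\Theta-\Theta^*\|_F\le C\Psi\lambda$ with probability at least $0.9$. In particular, for the nuclear norm, rank at most $r$, $nq\ge\log n$ and $\lambda=C\sqrt{n/q}$,*
$$n^{-2}\|\widehat\Theta-\Theta^*\|_F^2\le C\frac r{nq}.$$
*For binary data, an estimate with this last guarantee is computable in polynomial time.*

**Theorem 3** (Statistical rate). *Let $h$ and $\beta$ be arbitrary, let $\Theta^*$ have rank at most $r$, and let $np\ge\log n$. Let $\widehat\Theta$ minimize $\mathcal L_{\rm lik}$ subject to $\operatorname{rank}\Theta\le r$ and $\|\Theta\|_{\max}\le\alpha$. With probability at least $0.9$,*
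$$n^{-2}\|\widehat\Theta-\Theta^*\|_F^2\le C\frac rn\Big(\frac1p+\log n\Big).$$

**Theorem 4** (Hardness). *Consider binary data with $(d-1)\tanh\beta>1$. Fix $\delta>0$ and let $p=n^{-1/k-\delta}$. Suppose a polynomial-time estimator attains $n^{-2}\|\widehat\Theta-\Theta^*\|_F^2\le n^{-\delta}$ with probability at least $2/3$, for all large $n$, all $J$, and all $\Theta^*$ of rank at most two. Then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

### 3.3 Corollary

When $J$ is known, the first moments determine the fields. Our proofs identify the exact order of the moments that determine them *efficiently*.

**Corollary 1.** *Consider Ising models on $L$ sites with known couplings, under Assumptions 1 and 2.*

1. *From the moments of order at most $k$, given to accuracy $\eta$, every field can be computed to accuracy $C\eta$ in polynomial time.*
2. *Suppose $(d-1)\tanh\beta>1$ and $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. There is $c>0$ such that no polynomial-time algorithm computes every field to accuracy $c$ from the moments of order at most $k-1$, given to any fixed inverse polynomial accuracy.*

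**Remark 1.** At $p=1$, Theorem 2(a) gives error $O(r/n)$ for every $\beta$. The computational transition thus arises from the combination of interactions and missing entries.

## 4 Proof

Proofs of Lemmas 1–4 are in the appendix. We use the standard symmetrization and contraction inequalities (Ledoux and Talagrand, 1991).

### 4.1 Proof of Theorem 1

Theorems 2 and 3 give all the upper bounds. No $\gamma<1$ is achievable. Indeed, take $J=0$, fix a small $\varepsilon$, and let each row of $\Theta^*$ be constant with an independent uniform value $\pm\alpha$. When $np\to0$, almost all rows are unobserved.

Finally, suppose that some $\gamma<2-1/k$ is achievable in polynomial time. For small $\delta>0$ and large $n$ we have $n^{2-1/k-\delta}\ge Cn^\gamma(2n^\delta)^C$. Above the threshold, Theorem 4 then applies. ∎

### 4.2 Proof of Theorem 2

By greedy coloring, partition the sites into at most $d^2+1$ *classes*, so that distinct sites in a class are at graph distance at least three.

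**Lemma 1.** *For every $h$ and $\beta$, and every class $\mathcal C$:*

1. *Given the entries outside $\mathcal C$, the pairs $(X_v,\Omega\cap(\{v\}\cup\partial v))$, $v\in\mathcal C$, are independent.*
2. *The function $\kappa$ is nonincreasing. If $U(v)\subseteq\{v\}\cup\partial v$ and $|U(v)|\le j$, then $\mathbb E\mathcal R^*(\sum_{v\in\mathcal C}\epsilon_v\xi_{U(v)}E_v)\le2\kappa(p^j)$.*
3. *$\nabla^2G(\Theta)\succeq cI$ whenever $\|\Theta\|_{\max}\le\alpha$.*

**A common step.** We follow Negahban et al. (2012). Put $\rho=\Psi\lambda$, and allow $\widehat\Theta$ to solve (3) only to additive accuracy $\rho^2/2$. Set
$$D=\widehat\Theta-\Theta^*,\qquad\mathcal B=\mathcal L(\widehat\Theta)-\mathcal L(\Theta^*)-\langle\nabla\mathcal L(\Theta^*),D\rangle.$$
We may assume $\|D\|_F\ge\rho$. If $\mathcal R^*(\nabla\mathcal L(\Theta^*))\le\lambda/2$, then convexity and decomposability give
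$$0\le\mathcal B\le\tfrac{3\lambda}2\mathcal R(D_{\overline{\mathcal M}})-\tfrac\lambda2\mathcal R(D_{\overline{\mathcal M}^\perp})+\tfrac{\rho^2}2.$$
Consequently,
$$\mathcal R(D)\le5\Psi\|D\|_F,\qquad\mathcal B\le2\rho\|D\|_F.\tag{4}$$
By Markov's inequality, two facts now suffice. The first is $\mathbb E\mathcal R^*(\nabla\mathcal L(\Theta^*))\le C\kappa(q)$. The second is that, with probability $0.95$, (4) implies $\mathcal B\ge c\|D\|_F^2$.

**Case (a).** The key identity is that, for all real $s,t$,
$$\int\big[\psi'(x,s)+\psi'(x,t)\big]e^{x(s+t)}h(dx)=\iint(y-x)\big(e^{ys+xt}+e^{yt+xs}\big)h(dx)h(dy)=0.\tag{5}$$
It holds because the last integrand is antisymmetric in $x,y$.

Take $s=\Theta^*_v+S_v$ and $t=\bar S_v$. Then (5) shows that the entry $Z_v$ of $\nabla\mathcal L_{\rm split}(\Theta^*)$ has mean zero given $(X_u)_{u\ne v}$. By Lemma 1(1), the $Z_v$ in one class are conditionally independent, so we may symmetrize. Each $Z_v$ is a sum of $O(1)$ terms, each a bounded function of $X$ times some $\xi_U$ with $|U|\le k$. Contraction removes the bounded factors. Lemma 1(2), summed over terms and classes, gives the first fact.

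For curvature, $\psi''(x,s)\ge e^{-2|s|}\mathrm{Var}(h)$, so $\mathcal B\ge c\sum_v\xi_{U_v}D_v^2$. Let
$$\mathcal K=\{A:\|A\|_{\max}\le2\alpha,\ \mathcal R(A)\le5\Psi\rho\}.$$
Symmetrization and contraction in each class, followed by Lemma 1(2), yield
$$\mathbb E\sup_{A\in\mathcal K}\sum_v(1-\xi_{U_v})A_v^2\le C\Psi\rho\,\kappa(p^k).$$
This is at most $\rho^2/40$ once $\lambda/\kappa(p^k)$ is large enough. The supremum is then at most $\rho^2/2$ with probability $0.95$. By (4), $\rho D/\|D\|_F\in\mathcal K$. Hence $\sum_v\xi_{U_v}D_v^2\ge\|D\|_F^2/2$, which is the second fact.

**Case (b).** Curvature follows from Lemma 1(3). The gradient at $\Theta^*$ is $(\mathbb EX-X)+(X-\widetilde X)$. Symmetrization and contraction given $X$ show, for any $h$ and $\beta$, that
$$\mathbb E\mathcal R^*(X-\widetilde X)\le C\kappa(p).\tag{6}$$

For the other term we use Weitz's identity (Weitz, 2006; Zhang et al., 2011). It says that $\mathbb E_\Theta X_v$ equals the mean at the root of an Ising model on the tree of self-avoiding walks from $v$. Nodes and edges inherit their fields and couplings, and certain leaves are fixed to signs that do not depend on $\Theta$.

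On a tree, a child with effective field $s$ contributes $\operatorname{artanh}(\tanh J\tanh s)$ to the effective field of its parent. This map is $(\tanh\beta)$-Lipschitz. There are at most $d(d-1)^{\ell-1}$ nodes at depth $\ell$. Differentiating, as in Chen et al. (2020), gives for every real matrix $\Theta$
$$\sum_u|\partial_u\partial_vG(\Theta)|\le1+\sum_{\ell\ge1}d(d-1)^{\ell-1}\tanh^\ell\beta\le C.$$
Thus $\mathbb Ee^{\langle A,X-\mathbb EX\rangle}\le e^{C\|A\|_F^2}$ for all $A$. By Talagrand's majorizing measure theorem, expected suprema of such a sub-Gaussian process are at most a constant times their Gaussian counterparts. Therefore
$$\mathbb E\mathcal R^*(X-\mathbb EX)\le C\kappa(1)\le C\kappa(p).$$

**Computation.** The nuclear norm bound follows from (1). In that case $\rho\ge1$, so solving (3) to accuracy $1/2$ suffices. The split loss is explicit. In case (b), truncating the tree at depth $O(\log n)$ computes $\nabla G$ to any fixed inverse polynomial accuracy in polynomial time. Projected subgradient descent with averaging therefore works in both cases. ∎

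### 4.3 Proof of Theorem 3

Let $\Lambda(\Theta)=\log(dP_\Theta/dP_{\Theta^*})(X)$. Then $\mathbb Ee^{\Lambda(\Theta)}=1$, and $\Lambda$ is $2n$-Lipschitz in the Frobenius norm. The feasible set has a $(1/n)$-net of cardinality at most $e^{Crn\log n}$, obtained by discretizing the factors of the singular value decomposition. A union bound shows that, with probability $0.95$,
$$\Lambda\big((\Theta+\Theta^*)/2\big)\le Crn\log n\quad\text{for every feasible }\Theta.$$

By Lemma 1(3), $\Lambda$ is strongly concave on the box $\|\Theta\|_{\max}\le\alpha$. Since $\Lambda(\Theta^*)=0$, it follows that $\Lambda(\widehat\Theta)\le Crn\log n-c\|D\|_F^2$, where $D=\widehat\Theta-\Theta^*$. Optimality of $\widehat\Theta$ gives
$$0\le\Lambda(\widehat\Theta)+\langle D,\widetilde X-X\rangle\le Crn\log n-c\|D\|_F^2+\sqrt{2r}\,\|D\|_F\|\widetilde X-X\|_2.$$
By (6) and (1), $\|\widetilde X-X\|_2\le C\sqrt{n/p}$ with probability $0.95$. Solving the quadratic inequality proves the theorem. ∎

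### 4.4 Proof of Theorem 4

The data are now binary, we call the entries *spins*, and $(d-1)\tanh\beta>1$. Encode a 3-CNF formula on $M$ variables by a sign vector $\varphi$ of length $O(M^3)$ recording which clauses occur. Let $z(\varphi)$ be $1$ if it is satisfiable and $0$ otherwise.

The first lemma shows that moments of order below $k$ do not identify a field when the law of the neighbors is unknown.

**Lemma 2** (Moment matching). *For every $\beta_0>0$ there are distinct $\theta_0,\theta_1\in[-\alpha,\alpha]$ and strictly positive laws $\nu_0,\nu_1$ on $\{\pm1\}^d$ with the following property. The two laws of $(x_0,b)\in\{\pm1\}^{d+1}$ given by*
$$b\sim\nu_z,\qquad\mathbb E[x_0\mid b]=\tanh\Big(\theta_z+\beta_0\sum_ib_i\Big),\qquad z\in\{0,1\},$$
*have the same moments of order less than $k$.*

The second lemma lets a formula choose between these laws without revealing the choice. It does not yet respect Assumptions 1 and 2.

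**Lemma 3** (Logical system). *For every $M$ there is an Ising model on $\mathrm{poly}(M)$ spins $\sigma$, including $b_1,\dots,b_d$, with couplings and fields of size at most $\mathrm{poly}(M)$. It depends on $\varphi$ only in that certain couplings are multiplied by a coordinate of $\varphi$. Attach a spin $x_0$ with field $\theta_{z(\varphi)}$ and coupling $\beta_0$ to each $b_i$. Then every moment of $(x_0,\sigma)$ of order less than $k$ is within $O(2^{-M})$ of a function of fewer than $k$ coordinates of $\varphi$.*

The third lemma represents one logical spin by a bounded-degree graph, without increasing the order of any moment.

**Lemma 4** (Stars). *There is $m\in(0,1)$ with the following property. For all $s,K\ge1$ there is a graph of degree at most $d$ on $\mathrm{poly}(s,K)$ vertices, with $s$ distinguished spins $\tau_i$ of degree at most $d-1$, called tips, and there are numbers $\mu_i\in[m/2,1]$.*

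*Let $\mathbb E$ refer to the Ising model on this graph with couplings $\beta$ and no fields. Under $\mathbb E^\circ$, let $\sigma$ be a uniform sign and let the $\tau_i$ be conditionally independent with means $\mu_i\sigma$. For each vertex set $A$ with $|A|<k$ there is a polynomial $F_A(\sigma,\tau)$ such that*
$$\big|\mathbb E[X^Ag(\tau)]-\mathbb E^\circ[F_A(\sigma,\tau)g(\tau)]\big|\le e^{-K}\qquad\text{whenever }|g|\le1.$$
*The polynomial has degree at most $|A|$, involves at most $|A|$ tips, and is bounded by one on sign vectors. Also $F_\emptyset=1$.*

**Step 1: building a unit.** Apply Lemmas 2 and 3 with $\beta_0=\operatorname{artanh}((m/2)\tanh\beta)$. Replace each logical spin by a star, and keep $x_0$ as a single site. Under $\mathbb E^\circ$, summing out tips has the following effects.

- An edge of coupling $J$ between tips of two stars gives the logical coupling $\operatorname{artanh}(\mu\mu'\tanh J)$.
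- A field $a$ on a tip gives the logical field $\operatorname{artanh}(\mu\tanh a)$.
- An edge of coupling $J$ from a tip to $x_0$ gives the logical coupling $\operatorname{artanh}(\mu\tanh J)$.

Use each tip at most once, and repeat the first two operations in parallel to obtain large values. Since $\mu,\mu'\ge m/2$, this realizes the model of Lemma 3 exactly under $\mathbb E^\circ$, with $|J|\le\beta$ and $|a|\le\alpha$. It takes $s=\mathrm{poly}(M)$ tips per star, independently of $K$. The site $x_0$ has exactly $d$ neighbors.

Call the resulting Ising model the *unit* $P_\varphi$. It satisfies Assumptions 1 and 2. Its couplings depend on $\varphi$ only through sign changes. Its only field that depends on $\varphi$ is $\theta_{z(\varphi)}$, at $x_0$.

**Step 2: low-order marginals of the unit.** The unit is obtained from independent stars and a uniform $x_0$ by reweighting with a function $W$ of the tips and $x_0$. We have $e^{-B}\le W\le e^B$, where $B=\mathrm{poly}(M)$ does not depend on $K$.

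Let $|A|<k$. Let $F_A$ be the product over stars of the polynomials of Lemma 4, multiplied by $x_0$ if that site is in $A$. Replacing the $N_0$ stars one at a time, in both numerator and denominator, gives
$$\Big|\mathbb E_{P_\varphi}X^A-\frac{\mathbb E^\circ[F_AW]}{\mathbb E^\circ W}\Big|\le2N_0e^{2B-K}.$$
Choose $K=\mathrm{poly}(M)$ so that this is at most $2^{-M}$. The unit then has $L$ sites, with $M\le L\le\mathrm{poly}(M)$.

In the reweighted law $\mathbb E^\circ$, condition on $x_0$ and all logical spins. Joined pairs of tips and the remaining single tips are then mutually independent. Their conditional moments have three forms.

- The mean of a tip joined to another tip or to $x_0$ is an odd function of two signs, and hence linear.
- The mean of the product of two joined tips is a function of two signs, and hence has degree at most two.
- The mean of any other tip is a function of one sign.

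So averaging out the tips does not increase degree. It turns $F_A$ into a bounded polynomial of degree less than $k$ in $O(1)$ of the variables $(x_0,\sigma)$. The coefficients depend on fewer than $k$ coordinates of $\varphi$, and not on the field at $x_0$.

Apply Lemma 3 to each monomial. The moments of the subsets of $A$ determine the marginal on $A$, so we obtain:

> **(∗)** For each $A$ with $|A|<k$ there is a set of $O(1)$ coordinates such that, whenever $\varphi$ and $\varphi'$ agree on it, the marginals of $P_\varphi$ and $P_{\varphi'}$ on $A$ are within $O(2^{-M})$ in total variation.

Rounding the couplings toward zero to $\mathrm{poly}(M)$ bits preserves (∗). There are at most $L^k$ sets $A$. For each, store one marginal for every setting of the relevant coordinates. With this table, a circuit of size $\mathrm{poly}(M)$ can take $\varphi$ and $A$ and compute or sample the marginal on $A$ to accuracy $O(2^{-M})$. It can also output the couplings of $P_\varphi$.

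**Step 3: the matrix.** Put $n=L^{\lceil2/\delta\rceil}$. Given formulas $\varphi_1,\dots,\varphi_n$, fill row $i$ with $n/L$ independent copies of $P_{\varphi_i}$. Use the same layout in all rows, with no edges between rows. If $F$ is the set of columns holding the copies of $x_0$, then
$$\Theta^*_{ij}=a_j+\theta_{z(\varphi_i)}\mathbf 1\{j\in F\}$$
for a fixed vector $a$. This matrix has rank at most two.

Guess $z(\varphi_i)$ by rounding the average of $(\widehat\Theta_{ij})_{j\in F}$ to the nearer of $\theta_0,\theta_1$. A wrong guess contributes at least $(n/L)(\theta_1-\theta_0)^2/4$ to $\|\widehat\Theta-\Theta^*\|_F^2$. When the estimator succeeds, the fraction of wrong guesses is therefore $O(Ln^{-\delta})=o(1)$.

Let $\mathcal D$ be any distribution on formulas. Draw the $\varphi_i$ independently from $\mathcal D$, and choose a row $i$ uniformly. The guess for that row is correct with probability at least $2/3-o(1)$.

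**Step 4: simulating one row.** The probability that some unit in row $i$ has $k$ or more observed sites is at most
$$(n/L)(pL)^k\le(Ln^{-\delta})^k=o(1).$$
Hence the circuit of Step 2 simulates the observed part of this row from $\varphi_i$ alone, with total variation error $o(1)+O(n2^{-M})=o(1)$. After this replacement, the guess is correct with probability at least $0.6$ for large $M$, uniformly in $\mathcal D$.

By averaging, fix $i$, the formulas and observations in all other rows, the observed set, and all random bits. We obtain a deterministic circuit that computes $z(\varphi)$ with probability at least $0.6$ over $\varphi\sim\mathcal D$. Its size is bounded by a polynomial in $M$ that does not depend on $\mathcal D$.

By the minimax theorem, some distribution over circuits of this size is correct with probability at least $0.6$ on every formula. By Hoeffding's inequality and a union bound, the majority of some $O(M^3)$ of them is correct on all formulas. Thus 3-SAT has polynomial-size circuits. ∎

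### 4.5 Proof of Corollary 1

Consider the function
$$\theta\mapsto\mathbb E\big[\psi'(X_v,\theta+S_v)+\psi'(X_v,\bar S_v)\big].$$
By (5) it vanishes at $\Theta_v^*$. On $[-\alpha,\alpha]$ its slope is at least $c$. It is a linear combination, with bounded coefficients, of $O(1)$ moments of order at most $k$. Bisection proves the first claim.

For the second, the circuit of Step 2 produces the couplings of $P_\varphi$ and its moments of order less than $k$. The accuracy is $O(2^{-M})$, which is smaller than any inverse polynomial in $L$. Finding the field at $x_0$ to accuracy $|\theta_1-\theta_0|/3$ decides satisfiability. ∎

## Appendix A: Proofs of Lemmas

### A.1 Proof of Lemma 1

Sites in a class have disjoint closed neighborhoods. The Markov property and the independence of the sampling give (1).

For (2), put $q=p^j$. Thin each event $\{U(v)\subseteq\Omega\}$ independently to an event of probability $q$, with indicator $\zeta_v$. Then $\xi_{U(v)}=\mathbb E[\zeta_v/q\mid\Omega]$. Also $\mathbb E[g_v\mid\operatorname{sign}g_v]=\sqrt{2/\pi}\operatorname{sign}g_v$. Apply Jensen's inequality, and note that adding independent centered entries outside $\mathcal C$ can only increase an expected norm. The same thinning shows that $\kappa$ is nonincreasing.

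For (3), condition on the entries outside $\mathcal C$. The remaining entries are independent, with natural parameters bounded by $\alpha+d\beta$. Thus $\mathrm{Var}_\Theta\langle A,X\rangle\ge c\sum_{v\in\mathcal C}A_v^2$. Average over the classes. ∎

### A.2 Proof of Lemma 2

Put $S=\sum_ib_i$ and $\ell=\lfloor d/2\rfloor$. For exchangeable $b$, the moments of $(x_0,b)$ of order at most $\ell$ are determined by the expectations of
$$S^j\quad(0\le j\le\ell),\qquad S^j\tanh(\theta+\beta_0S)\quad(0\le j<\ell).\tag{7}$$

We claim that these functions are linearly independent on the $d+1$ values of $S$, for all $\theta$ if $d$ is odd, and for all but at most one $\theta$ if $d$ is even. Clearing the denominator in a linear relation gives
$$e^{2\theta}P(S)e^{2\beta_0S}+Q(S)=0$$
at these values. Here $P$ and $Q$ are not both zero, have degree at most $\ell$, and share their coefficient of $S^\ell$. Neither can vanish identically, since $d+1>\ell$. By Rolle's theorem, the left side has at most $\deg P+\deg Q+1$ real zeros.

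If $d$ is odd, then $d+1=2\ell+2$ zeros are too many. If $d$ is even, both degrees must equal $\ell$. The pair $(e^{2\theta}P,Q)$ is then determined by its zeros up to a scalar, because otherwise a linear combination would lower a degree. The ratio of its leading coefficients is $e^{2\theta}$, so only one $\theta$ is possible. This proves the claim.

Choose $\bar\theta\in(-\alpha,\alpha)$ at which (7) is independent, with $\bar\theta=0$ if $d$ is odd. Let $\bar\nu$ be uniform. For $\theta$ near $\bar\theta$, require that the functions (7) have the same expectations under $(\theta,\nu)$ as under $(\bar\theta,\bar\nu)$. This linear system in the law of $S$ has full row rank. It therefore has a solution $\nu_\theta$ tending to $\bar\nu$ as $\theta\to\bar\theta$. The solution is positive for $\theta$ close to $\bar\theta$, and has mass one by the equation for $S^0$.

This matches moments up to order $\ell$, which equals $k-1$ unless $d\equiv3\pmod4$. In that case $\ell$ is odd and $k-1=\ell+1$. The law $(0,\bar\nu)$ is symmetric, so the odd moments of $(\theta,\nu_\theta)$ vanish up to order $\ell$. Its image under a global sign flip has field $-\theta$ and the same even moments. These two laws agree up to order $\ell+1$. ∎

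### A.3 Proof of Lemma 3

**The predicate.** Put $\tilde\nu_z(b)=\nu_z(b)/\cosh(\theta_z+\beta_0\sum_ib_i)$ and
$$W_0(b)=\lceil2^M\tilde\nu_0(b)\rceil,\qquad W_1(b)=\lceil2^{3M}\tilde\nu_1(b)\rceil.$$
Let $w$ be a truth assignment and let $0\le y<2^{3M}$ be an integer. If $w$ satisfies $\varphi$, accept $(\varphi,b,w,y)$ when $y<W_1(b)$. Otherwise accept when $y<W_0(b)$. For fixed $\varphi$, the number of accepted pairs $(w,y)$ is proportional to
$$\tilde\nu_{z(\varphi)}(b)\big(1+O(2^{-M})\big).\tag{8}$$

Write each bit of $(w,y)$ as the parity of $k$ new bits, its *shares*. The *inputs* are $\varphi$, $b$ and the shares. Acceptance is computed from the inputs by a formula of depth $O(\log M)$. By Barrington's theorem, there are $N=\mathrm{poly}(M)$ elements $g_1,\dots,g_N$ of the symmetric group $S_5$, each a function of one input bit, such that $g_1\cdots g_N=1$ exactly on accepted inputs.

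**The tableau.** Introduce variables $T_{l,i},r_{l,i}\in S_5$ and the constraints
$$T_{l,i}=r_{l,i-1}^{-1}\,T_{l-1,i}\,r_{l,i}\qquad(1\le l\le k,\ 1\le i\le N),\tag{9}$$
with boundary values $T_{0,i}=g_i$, $T_{k,i}=1$ and $r_{l,0}=r_{l,N}=1$. Call $l$ the *layer* of the constraint. Eliminating $T$ shows that (9) is equivalent to
$$r_{1,i}\cdots r_{k,i}=(g_1\cdots g_i)^{-1}\quad\text{for all }i.$$
So rejected inputs have no solutions, and all accepted inputs have equally many. In a uniform solution, the interior variables $r_{l,i}$ in any $k-1$ layers are independent and uniform, whatever the input.

**The Ising model.** Use one spin for each input bit. For each constraint in (9), use one indicator spin for every assignment of its variables that satisfies it. In layer one, the relevant input bit takes the place of $T_{0,i}$. Use one further spin $\sigma_*$. Let $H$ be the sum of the following penalties:

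- $(\text{sum of its indicators}-1)^2$, for each constraint;
- one for each pair of active indicators that conflict;
- one for each active indicator that conflicts with an input spin;
- $(1-\sigma_*)/2$, and $(1-\varphi_j\sigma_*\sigma_j)/2$ for the input spin $\sigma_j$ representing $\varphi_j$.

Then $H$ is a quadratic polynomial in the spins with nonnegative integer values. Its zeros correspond bijectively to the solutions with the given $\varphi$, and such solutions exist. With $N_0$ spins in total, take the Ising weight $e^{-(N_0+M)H}$. After $x_0$ is attached, the event $H>0$ has probability $O(2^{-M})$. Condition on $H=0$. By (8), the law of $(x_0,b)$ is within $O(2^{-M})$ of the law with index $z(\varphi)$ in Lemma 2.

**The moments.** Consider a set $U$ of fewer than $k$ logical spins, and condition on $(x_0,b,w,y)$. Some layer $l_*$ contains no indicator from $U$.

An indicator in a layer below $l_*$ is a function of one input bit and the variables $r_{l,i}$ with $l<l_*$. An indicator in a layer above $l_*$ is a function of the $r_{l,i}$ with $l>l_*$, by solving (9) backward from $T_{k,i}=1$. These $r$-variables are uniform and independent of the inputs. Moreover, any fewer than $k$ shares are uniform given $(x_0,b,w,y)$. Hence
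$$\mathbb E[\sigma^U\mid x_0,b,w,y]=f_U(b,\varphi),$$
where $f_U$ is a fixed function of at most $|U|$ coordinates of $(b,\varphi)$.

Let $e\in\{0,1\}$ satisfy $e+|U|<k$. Then $x_0^ef_U(b,\varphi)$ has degree less than $k$ in $(x_0,b)$. By Lemma 2, its expectation is the same under both laws. Up to $O(2^{-M})$, the moment $\mathbb E[x_0^e\sigma^U]$ therefore depends on $\varphi$ only through the coordinates that appear in $f_U$. ∎

### A.4 Proof of Lemma 4

We use the following known gadget. The construction is due to Sly (2010), and its analysis for the Ising model to Galanis et al. (2016). Cai et al. (2016) call this property *nearly-independent phase-correlated spins*.

> Suppose $(d-1)\tanh\beta>1$. There is $m\in(0,1)$ such that, for all $t$ and $\eta>0$, there is a bipartite graph of degree at most $d$ and size $\mathrm{poly}(t,1/\eta)$, with $t$ *terminals* of degree at most $d-1$ on each side. The configurations of its Ising model with couplings $-\beta$ and no fields split into two phases. Given phase $\pm$, the law of the terminals is pointwise within a factor $1\pm\eta$ of the product law with means $\pm m$ on one side and $\mp m$ on the other.

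Flip the spins on one side, so that all couplings equal $\beta$. Let $Q^\pm$ be the product law with all means $\pm m$. The terminal law is invariant under a global flip, so averaging it with its flip shows that it equals
$$\tfrac12(Q^++Q^-)\,\omega,\qquad\omega\text{ even},\quad|\omega-1|\le\eta.$$
Take $\eta=m/2$, and ignore any surplus terminals. Give each gadget an auxiliary *phase* $\sigma$, drawn given its terminals with probability proportional to $Q^\sigma$. The phase and the terminals then have joint law $\frac12Q^\sigma\omega$. Given the terminals, the other spins of the gadget are independent of the phase.

**Construction.** The star has a central gadget and $s$ arms. Each arm is a chain of $k$ blocks of $t$ gadgets, followed by a last gadget, one terminal of which is the tip. Consecutive gadgets are joined by a *link* of $t$ disjoint edges of coupling $\beta$ between terminals. No terminal is used twice.

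**The phases agree.** Fix a link between gadgets with phases $\sigma,\sigma'$, and sum out all non-terminal spins. Deleting the two adjacent factors $\omega$ changes probabilities by a factor of at most $9$. After this deletion, summing over the spins of the link gives a weight proportional to $(1+m\,^2\sigma\sigma'\tanh\beta)^t$. The rest of the weight factorizes over the two sides of the link, and each factor is flip invariant. Thus
$$\Pr(\sigma\ne\sigma')\le9\Big(\frac{1-m^2\tanh\beta}{1+m^2\tanh\beta}\Big)^t.$$
All phases therefore agree except with probability $O(st\,e^{-ct})$. Condition on this event. By symmetry, it suffices to study the common phase $+1$.

Given this phase, the link variables and the tips have a product law reweighted by the factors $\omega$. Let $\mu_i$ be the mean of $\tau_i$. Only one factor $\omega$ involves $\tau_i$, so $\mu_i\ge(m-\eta)/(1-m\eta)\ge m/2$.

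**The arms decouple.** Since $|A|<k$, every arm has a block containing no vertex of $A$. Sum over the links inside that block. The result is a kernel $\mathcal T(u,u')$ between the links entering and leaving the block. It is a composition, with respect to probability measures, of $t$ kernels with values in $[1/2,3/2]$.

By Birkhoff's theorem (1957), a positive kernel whose cross-ratios are at most $9$ contracts Hilbert's projective metric by the factor $\tanh(\frac14\log9)=\frac12$. Hence, for some positive functions $a,a'$,
$$\mathcal T(u,u')=a(u)a'(u')\big(1+O(2^{-t})\big).$$
Replace $\mathcal T$ by $a\otimes a'$ in every arm. This costs $O(s2^{-t})$ in total variation. It splits the star into an inner piece and $s$ outer pieces, all independent, with $\tau_i$ in the $i$th outer piece. Therefore
$$\mathbb E[X^A\mid\tau]=c_A\prod_if_i(\tau_i),\qquad|c_A|\le1,\quad|f_i|\le1,$$
where the product is over the at most $|A|$ outer pieces that meet $A$. The tips are now independent. Resetting their means to $\mu_i$ costs a further $O(s^22^{-t})$.

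Flip symmetry extends this description to both phases, with
$$F_A(\sigma,\tau)=c_A\,\sigma^{|A|}\prod_if_i(\sigma\tau_i).$$
Each $f_i$ is affine. A monomial with $j\le|A|$ tips contains $\sigma$ only if $|A|-j$ is odd, so its degree is at most $|A|$. Choosing $t=C(K+\log s)$ makes the total error at most $e^{-K}$. ∎
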